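# Tight Bounds for Immunizing Smoothed Graph Neural Networks against Adversarial Structural Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies that a prediction of a graph neural network (GNN) survives $K$ edge flips. Wang, Jia, Cao and Gong showed that the top two label probabilities cannot justify a larger $K$. Their worst-case classifier is tailored to one perturbation, so a defender who can protect a few node pairs might do much better. We determine how much better.

Fix bounds $p_A>p_B>0$ on the two probabilities, and keep the flip probability $1-\beta$ bounded away from zero. For all $k$ above a constant multiple of $(2\beta-1)^{-2}$, the worst-case number of pairs that must be protected to withstand $k$ flips is
$$\Theta\Big(\sqrt{k/V}\,\exp\big(kD+z\sqrt{kV}\big)\Big).$$
Here $D$ and $V$ are the mean and variance of the log-likelihood ratio of one flipped pair, and $z$ is an explicit Gaussian quantile. The upper bound holds for every base classifier and every graph size, and a greedy black-box algorithm achieves it. On large enough graphs, a one-layer GNN with one-hot node features attains the lower bound. We prove matching bounds of the same form for many test nodes at once and for sparsity-aware noise.

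## 1 Introduction

Node classification and graph classification are commonly solved with GNNs, whose predictions can be changed by adding or deleting a few edges. Wang et al. [1] defend against such attacks by randomized smoothing. Each node pair keeps its status with probability $\beta$ and is flipped otherwise, and the most likely label is returned. From a lower bound $p_A$ on the top label probability and an upper bound $p_B$ on the others, they compute a certified perturbation size $K$. They also argue that $K$ is tight, and they ask how far information about the given GNN could improve it.

However, their tightness theorem has a particular order of quantifiers. For each perturbation larger than $K$, it builds a classifier that this perturbation fools. It does not say how many different attacks can succeed against *one* classifier. This matters if the defender can inspect the classifier and then protect some node pairs from modification, a defense called *adversarial immunization* [5, 6]. Against the classifier constructed in [1], protecting the pairs of a single perturbation stops every attack.

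We therefore ask how many protected pairs are needed, in the worst case, to raise the certified size from $K$ to $k$. We answer this up to a constant factor, for fixed $p_A,p_B$, flip probabilities bounded away from zero, and $k$ at least a large constant times $(2\beta-1)^{-2}$. For fixed $\beta$, the answer says that $M$ protected pairs certify
$$\frac{\ln M}{D}-z\sqrt{\frac{V\ln M}{D^{3}}}-\frac{\ln\ln M}{2D}+O(1)$$
flips for every classifier, and no more for some. Here $z=\Phi^{-1}\big(1/(1+p_A-p_B)\big)$, and $\Phi$ is the standard normal distribution function. The classifier and the noise are unchanged, so clean accuracy is unaffected.

First, we show that every successful attack must contain a pair of large influence, and that protecting such a pair uses up part of a fixed total. Second, we construct a GNN with enough separate weak spots to show that this accounting loses only a constant factor.

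Under the assumptions above, our contributions are as follows.

- We bound the number of protected pairs for any base classifier, and prove that the bound is tight up to a constant factor on large graphs. The result also covers simultaneous predictions and the sparsity-aware noise of [4].
- We give a greedy algorithm that meets the bound. Its number of classifier evaluations is polynomial in the bound and logarithmic in the graph size.
- We show that linear binary classifiers need only $\Theta((2\beta-1)^2k^2)$ protected pairs. One hidden layer thus changes the worst case from quadratic to exponential.

## 2 Background

### 2.1 Node Classification vs. Graph Classification

As in [1], node features and training labels are fixed. A *structure vector* $\mathbf s\in\{0,1\}^n$ lists the status of the node pairs that can be attacked. It may be one row of the adjacency matrix or its whole upper triangle.

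The base classifier makes $N$ predictions $f_1(\mathbf s),\dots,f_N(\mathbf s)$ in a label set $\mathcal C$. For graph classification, or for one test node, $N=1$. In general there is one prediction per test node.

### 2.2 Structural Perturbation and Protected Pairs

A perturbation is a set $\delta\subseteq[n]$ of entries to flip. We treat two budgets.

- **Total budget** [1]. All entries have one *type*, and $\delta$ is *admissible* if $|\delta|\le k$.
- **Split budget** [4]. Non-edges and edges are two types, and $\delta$ is admissible if it makes at most $k_+$ additions and $k_-$ deletions. We put $k=k_++k_-$.

A *full set* is a perturbation that uses the entire budget.

The defender knows the clean graph and chooses a set $J\subseteq[n]$ of protected pairs. The attacker sees $J$ and must choose $\delta$ disjoint from it. Protected pairs still receive smoothing noise.

## 3 Certified Robustness

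### 3.1 Randomized Smoothing with Binary Noise

The noise independently adds each non-edge with probability $q_+$ and deletes each edge with probability $q_-$. We assume throughout that
$$q_+,q_-\ge q_0>0,\qquad \rho:=1-q_+-q_->0 .$$
With a total budget we take $q_+=q_-=1-\beta$, so $\rho=2\beta-1$.

Write the noisy vector as $\mathbf s\oplus x$, and regard each $f_u$ as a function of $x$. Let $q_i=q_+$ if $s_i=0$, and $q_i=q_-$ otherwise. Under perturbation $\delta$, the $x_i$ are independent, with law $\mathrm{Bernoulli}(q_i+\rho)$ for $i\in\delta$ and $\mathrm{Bernoulli}(q_i)$ for $i\notin\delta$. Call this product law $P_\delta$, and put $P=P_\emptyset$.

We assume that every prediction $u$ has a label $c_A$, which may depend on $u$, with
$$P(f_u=c_A)\ge p_A>p_B\ge\max_{c\ne c_A}P(f_u=c).\tag{1}$$
We take $p_B>0$ and, as in the tightness theorem of [1], $p_A+p_B\le1\le p_A+(|\mathcal C|-1)p_B$. Put
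$$\Delta=p_A-p_B,\qquad z=\Phi^{-1}\big(1/(1+\Delta)\big)>0 .$$

A perturbation $\delta$ *defeats* $u$ if $P_\delta(f_u=c)\ge P_\delta(f_u=c_A)$ for some $c\neq c_A$. Fix $1\le R\le N$. An *attack* is an admissible perturbation that defeats at least $R$ predictions. A set $J$ is *immunizing* if it meets every attack. For $N=R=1$, an immunizing set certifies the prediction against all admissible perturbations that avoid it.

Let $\xi_i(x_i)$ be the log-likelihood ratio of $\mathrm{Bernoulli}(q_i+\rho)$ to $\mathrm{Bernoulli}(q_i)$. For a set $\Lambda$, let $\ell_\Lambda=\sum_{i\in\Lambda}\xi_i$, so that $dP_\Lambda/dP=e^{\ell_\Lambda}$. For a full set $\Lambda$, let $\mu$ and $\sigma^2$ be the mean and variance of $\ell_\Lambda$ under $P_\Lambda$. In the setting of [1], $\mu=kD$ and $\sigma^2=kV$, where
$$D=(2\beta-1)\ln\frac{\beta}{1-\beta},\qquad V=4\beta(1-\beta)\ln^2\frac{\beta}{1-\beta}.$$
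The quantity that governs immunization is
$$M^\star=\frac NR\cdot\frac k\sigma\cdot e^{\mu+z\sigma}.$$

All constants, including those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, depend only on $q_0,p_A,p_B$. We will see that $\mu\asymp\sigma^2\asymp\rho^2k$. We write $\sigma_0$ for a sufficiently large constant, so the condition $\sigma\ge\sigma_0$ means that $k$ is at least a constant multiple of $\rho^{-2}$.

### 3.2 Theoretical Certification

#### 3.2.1 Overview

An attack forces the classifier to correlate with the likelihood ratio $e^{\ell_\delta}$. Rare large values dominate the second moment of this ratio, so we truncate it. The truncated ratio has most of its Fourier weight on sets of size $\Omega(\sigma^2)$. Hence the classifier has weight on large subsets of $\delta$, and a single protected pair removes a substantial share of that weight. The total weight is one, which limits how often this can happen.

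#### 3.2.2 Deriving the influence bound

The functions $\phi_S(x)=\prod_{i\in S}(x_i-q_i)/\sqrt{q_i(1-q_i)}$ form an orthonormal basis under $P$. Write $\widehat F(S)=\mathbb E_P[F\phi_S]$. Let $f_{u,c}$ be the indicator of $f_u=c$, and define
$$\nu(S)=\frac1N\sum_{u,c}\widehat{f_{u,c}}(S)^2 .$$
Parseval's identity gives $\sum_S\nu(S)=1$. With $\theta=1-\frac1{2k}$, the *residual influence* of a pair $i\notin J$ is
$$I_i(J)=\sum_{S\ni i,\ S\cap J=\emptyset}\theta^{|S|}\nu(S).$$

For a full set $\Lambda$ and a real $t$, let $L_t=e^{\ell_\Lambda}\mathbf 1\{\ell_\Lambda\le t\}$, and define
$$m_t=P_\Lambda(\ell_\Lambda\le t),\qquad \gamma_t=(1+\Delta)m_t-1,$$
$$H_t=\sum_{\emptyset\ne S\subseteq\Lambda}\frac{\widehat{L_t}(S)^2}{|S|},\qquad B_t=\frac{4kNH_t}{R\gamma_t^2}.$$
These numbers depend neither on the classifier nor on the choice of $\Lambda$.

**Lemma 1.** Suppose $\gamma_t>0$. Every attack disjoint from $J$ contains a pair $i$ with $I_i(J)\ge1/B_t$.

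*Proof.* See Section 7.2.

**Lemma 2.** There is a constant $C_1$ such that, if $\sigma\ge\sigma_0$ and $t=\mu+z\sigma+C_1$, then $\gamma_t\ge1/\sigma$ and $H_t=O(e^t/\sigma^3)$. Consequently $B_t=O(M^\star)$.

*Proof.* See Section 7.3.

#### 3.2.3 Deriving the number of protected pairs

**Theorem 1 (Number of Protected Pairs).** Let the base classifier satisfy (1). For every $t$ with $\gamma_t>0$, there is an immunizing set of size at most $B_t$. In particular, if $\sigma\ge\sigma_0$, there is one of size $O(M^\star)$.

*Proof.* See Section 7.4.

The next theorem shows that this size cannot be improved, even by a defender with unlimited computation.

**Theorem 2 (Tightness).** Let $\sigma\ge\sigma_0$. There are a constant $c_0>0$ and a number $n_0=O(M^\star\log M^\star+\log|\mathcal C|)$ with the following property. For every $\mathbf s$ with at least $n_0$ entries of each type, some deterministic base classifier satisfies (1) and has no immunizing set of size at most $c_0M^\star$. The attacks that witness this make a wrong label strictly more likely than $c_A$.

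If those entries are pairs incident to one node, the classifier can be a GNN with one-hot node features. When that node is the only test node, one GIN layer [10] whose perceptron has one hidden ReLU layer suffices. Graph classification needs a global sum readout in addition. Several test nodes need this readout followed by a node-wise perceptron.

*Proof.* See Section 7.5.

**Corollary 3 (Certified Perturbation Size).** Fix $\beta\in(1/2,1)$, $p_A$ and $p_B$. Take a total budget and $N=R=1$. Let $K_M$ be the largest $k$ such that every graph and classifier satisfying (1) have an immunizing set of size at most $M$. As $M\to\infty$,
$$K_M=\frac{\ln M}{D}-z\sqrt{\frac{V\ln M}{D^{3}}}-\frac{\ln\ln M}{2D}+O(1).$$

*Proof.* See Section 7.6.

Without protection, the worst case for two labels is a threshold on the number of flipped pairs, which is a linear classifier. With protection, linear classifiers are far from the worst case.

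**Theorem 4 (Linear Classifiers).** Take two labels, a total budget, $N=R=1$ and $\sigma\ge\sigma_0$. Among linear threshold classifiers satisfying (1), on graphs of unrestricted size, the worst-case size of a smallest immunizing set is $\Theta(\rho^2k^2)$.

*Proof.* See Section 7.7.

We make three observations.

- The bound in Theorem 1 does not involve the graph size or the number of labels. With a total budget, it follows that a uniformly random set of $k$ pairs is an attack with probability $O(kM^\star/n)$.
- The bound depends on the number of test nodes only through $N/R$. Ensuring that any one perturbation changes less than 1% of the predictions costs a constant factor more than protecting one prediction, however many test nodes there are.
- The probabilities $p_A$ and $p_B$, which determine $K$, do not appear in the leading term of $K_M$.

### 3.3 Certification in Practice

The bounds in (1) can be estimated as in [1]. Two tasks remain.

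**Computing $B_t$.** The coefficient $\widehat{L_t}(S)$ depends only on how many entries of each type lie in $S$. It is a sum of polynomially many binomial terms. Moreover, $\ell_\Lambda$ takes at most $(k+1)^2$ values. We can therefore compute $B=\min\{B_t:\gamma_t>0\}$ with $\mathrm{poly}(k)$ arithmetic operations.

**Choosing $J$.** Fix a failure probability $\alpha\in(0,1)$, and let $d=\lceil18k^2B^2\ln(2n(3B+1)/\alpha)\rceil$. Start with $J=\emptyset$ and repeat the following round.

1. Draw $A\subseteq[n]\setminus J$ by including each entry with probability $\theta$. Draw $X\sim P$. Form $X'$ by copying $X$ on $A$ and redrawing the other entries from $P$. Let $Z$ be the fraction of predictions with $f_u(X)=f_u(X')$.
2. For every $i\notin J$, let $\tilde I_i$ be the average of $Z(\mathbf 1\{i\in A\}-\theta)/(1-\theta)$ over $d$ independent repetitions of step 1. The same samples serve all $i$.
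3. If some $\tilde I_i\ge2/(3B)$, add one such $i$ to $J$. Otherwise return $J$.

The algorithm aborts if $|J|$ exceeds $3B$.

**Theorem 5 (Greedy Immunization).** Let the base classifier satisfy (1). With probability at least $1-\alpha$, the algorithm returns an immunizing set of size at most $3B$. If $\sigma\ge\sigma_0$, this size is $O(M^\star)$, and the algorithm uses
$$O\big(k^2(M^\star)^3\log(nM^\star/\alpha)\big)$$
evaluations of the classifier, with $O(n+N)$ further operations per evaluation. In this range $k=O(M^\star)$.

*Proof.* See Section 7.8.

The size guarantee is optimal in the worst case. We do not claim that $J$ is nearly smallest for each individual classifier.

## 4 Evaluation

We ran no experiments, but the coefficients can be evaluated at the default noise level $\beta=0.7$ of [1]. There $D\approx0.339$ and $V\approx0.603$. For $p_A=0.9$ and $p_B=0.1$ we have $z\approx0.140$. With coefficients rounded, Corollary 3 reads
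$$K_M\approx2.95\ln M-0.55\sqrt{\ln M}-1.48\ln\ln M+O(1).$$
Asymptotically, each doubling of the protected set buys about two more certified edges. We have not computed the additive constant.

Truncation is needed to obtain this rate. Without it, the exponent $D$ in our upper bound becomes $\ln\big(1+\rho^2/(\beta(1-\beta))\big)\approx0.566$.

## 5 Related Work

### 5.1 Non-graph Data

Cohen et al. [2] derived the Neyman–Pearson certificate for Gaussian smoothing, and Lee et al. [3] treated discrete noise. Later work tightens such certificates with gradients [11] or with a second noise distribution [12]. These papers do not study protected coordinates.

Our proofs adapt several established ideas.

- Noisy influences, and the fact that few coordinates can have large ones, are standard in Boolean analysis [13]. Choosing coordinates greedily by influence goes back to Kahn, Kalai and Linial [14].
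- Truncating a likelihood ratio before taking its second moment is standard in channel resolvability [15]. Estimate (4) below is of the kind used for finite-blocklength expansions in [16].
- Our hard classifier is a variant of the tribes function [17].

What we add is the extremal problem and its solution up to a constant factor. Two steps give this precision. The weight $1/|S|$ in $H_t$, combined with residual influences, avoids paying for all $k$ pairs of each attack. The enlarged blocks in Section 7.5 then match the upper bound uniformly as $\beta\to1/2$.

### 5.2 Graph Data

Wang et al. [1] and Bojchevski et al. [4] give the smoothing certificates that we build on. Other certificates exploit receptive fields to treat many predictions jointly [8], or exploit the structure of message passing [9]. Our upper bound assumes no locality.

The closest work is by Tao et al. [5, 6], who introduced adversarial immunization. They select pairs to improve the PageRank-based certificate of [7] and measure the improvement empirically. To our knowledge, no earlier work bounds the number of protected pairs that an arbitrary smoothed classifier needs, from above or below.

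## 6 Conclusion and Future Work

Protecting node pairs takes every smoothed classifier past the bound of [1], at a price independent of the graph size. For fixed probability bounds, flip probabilities bounded away from zero and $\sigma\ge\sigma_0$, the worst-case price is $\Theta(M^\star)$, and a greedy algorithm achieves it. Our hard GNN has width exponential in $\rho^2k$. Determining the price as a function of width, between Theorems 2 and 4, remains open. So does the regime in which $q_+$ tends to zero with the graph size.

## 7 Proofs

Throughout, $C$ denotes a constant that may change from line to line.

### 7.1 Basic Estimates

The numbers $q_i$ and $q_i+\rho$ lie in $[q_0,1-q_0]$. Hence $|\xi_i|\le\rho/q_0$ and $\xi_i(1)-\xi_i(0)\ge\rho$. So $\xi_i$ has variance $\asymp\rho^2$ under both of its laws.

When $i$ is flipped, the mean of $\xi_i$ is a Kullback–Leibler divergence. It lies in $[2\rho^2,C\rho^2]$, by Pinsker's inequality and the chi-square bound. When $i$ is not flipped, the mean lies in $[-C\rho^2,0]$. In particular,
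$$\mu\asymp\sigma^2\asymp\rho^2k.\tag{2}$$

Let $Y$ be a sum of distinct $\xi_i$ under some $P_\delta$, and let $\omega$ be its standard deviation. The summands are independent and bounded by a constant, so their centered third absolute moments sum to at most $C\omega^2$. The Berry–Esseen theorem [18] gives
$$\sup_y\Big|\Pr(Y\le y)-\Phi\Big(\frac{y-\mathbb EY}{\omega}\Big)\Big|\le\frac C\omega.\tag{3}$$
Thus every interval of length one has probability at most $C/\omega$. Summing over such intervals yields
$$\mathbb E\big[e^{Y}\mathbf 1\{Y\le t\}\big]\le \frac{Ce^t}{\omega},\qquad \mathbb E\big[e^{-Y}\mathbf 1\{Y>t\}\big]\le \frac{Ce^{-t}}{\omega}.\tag{4}$$

Finally, suppose $X\sim P$, and $X'$ copies $X$ on a fixed set $A$ and is redrawn from $P$ elsewhere. Orthonormality gives, for every function $F$,
$$\mathbb E[F(X)F(X')]=\sum_{S\subseteq A}\widehat F(S)^2.\tag{5}$$

### 7.2 Proof of Lemma 1

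Let $\delta$ be an attack disjoint from $J$. Extend it to a full set $\Lambda$ by adding dummy coordinates that the classifier ignores. Label probabilities are the same under $P_\Lambda$ and $P_\delta$.

Let $u$ be a defeated prediction, with witnessing label $c$, and put $h=f_{u,c_A}-f_{u,c}$. Then $|h|\le1$, $\mathbb E_Ph\ge\Delta$ and $\mathbb E_P[he^{\ell_\Lambda}]\le0$.

We have $\mathbb E_PL_t=m_t$, and $e^{\ell_\Lambda}-L_t$ is nonnegative with mean $1-m_t$. Therefore
$$0\ge\mathbb E_P[hL_t]-(1-m_t)\ge m_t\Delta-(1-m_t)+\sum_{\emptyset\ne S\subseteq\delta}\widehat h(S)\widehat{L_t}(S).$$
Only subsets of $\delta$ appear, because $L_t$ depends only on $\Lambda$ and $h$ ignores the dummy coordinates.

The last sum is thus at most $-\gamma_t$. By Cauchy–Schwarz,
$$\gamma_t^2\le H_t\sum_{S\subseteq\delta}|S|\,\widehat h(S)^2\le2H_t\sum_{S\subseteq\delta}|S|\sum_{c'\in\mathcal C}\widehat{f_{u,c'}}(S)^2 .$$
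Sum this over $R$ defeated predictions. Every $S\subseteq\delta$ avoids $J$ and has $\theta^{|S|}\ge\theta^k\ge1/2$, so
$$\frac{R\gamma_t^2}{2NH_t}\le\sum_{S\subseteq\delta}|S|\,\nu(S)=\sum_{i\in\delta}\ \sum_{S:\,i\in S\subseteq\delta}\nu(S)\le2\sum_{i\in\delta}I_i(J).$$
Since $|\delta|\le k$, some term of the last sum is at least $1/B_t$. ∎

### 7.3 Proof of Lemma 2

For $\sigma\ge C_1$, estimate (3) gives
$$m_t\ge\Phi(z+C_1/\sigma)-C/\sigma\ge\Phi(z)+\big(C_1\Phi'(z+1)-C\big)/\sigma .$$
Choose $C_1$ so that the last bracket is at least $1$. Since $(1+\Delta)\Phi(z)=1$, we get $\gamma_t\ge1/\sigma$.

To bound $H_t$, we use two estimates. First, (4) gives
$$\sum_S\widehat{L_t}(S)^2=\mathbb E_{P_\Lambda}\big[e^{\ell_\Lambda}\mathbf 1\{\ell_\Lambda\le t\}\big]\le Ce^t/\sigma.\tag{6}$$

Second, let $X'$ copy each coordinate of $X\sim P$ with probability $1/2$ and redraw it otherwise. We have $\mathbb E_Pe^{\xi_i}=1$. We also have $(\mathbb E_Pe^{\xi_i/2})^2\le1-\rho^2$, by the usual inequality between Hellinger affinity and total variation distance. Using (5) and $L_t\le e^{t/2}e^{\ell_\Lambda/2}$,
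$$\sum_S2^{-|S|}\widehat{L_t}(S)^2=\mathbb E[L_t(X)L_t(X')]\le e^t\Big(\frac12+\frac{1-\rho^2}2\Big)^k\le e^{t-\rho^2k/2}.\tag{7}$$

Put $j=\rho^2k/2$. Apply (7) to the sets with $1\le|S|\le j$, and (6) to the larger sets. This gives
$$H_t\le e^t(2/e)^{j}+\frac{Ce^t}{\sigma j}.$$
By (2), $j\asymp\sigma^2$, so $H_t=O(e^t/\sigma^3)$. Hence $B_t=O\big((N/R)\,ke^t/\sigma\big)=O(M^\star)$. ∎

### 7.4 Proof of Theorem 1

Define $W(J)=\sum_{S\cap J=\emptyset}\theta^{|S|}\nu(S)$. It lies in $[0,1]$, and for $i\notin J$,
$$W(J\cup\{i\})=W(J)-I_i(J).\tag{8}$$
Start from $J=\emptyset$. As long as some $i\notin J$ has $I_i(J)\ge1/B_t$, add it to $J$. By (8), this happens at most $B_t$ times. By Lemma 1, the final set meets every attack. The second claim follows from Lemma 2. ∎

### 7.5 Proof of Theorem 2

We first treat $N=R=1$.

**Blocks.** Put $r=\lceil\rho^{-2}\rceil$. A *block* $Q$ consists of a full set together with $r$ additional entries of each type. If at most $r$ entries of $Q$ are protected, its unprotected entries still contain a full set.

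Let $t=\mu+z\sigma-C_2$, where the constant $C_2$ is chosen below. A block *fires* if $\ell_Q>t$.

Under $P_Q$, the standard deviation of $\ell_Q$ is at least $\sigma$. By (4), the probability that a block fires without an attack is
$$\zeta:=P(\ell_Q>t)=\mathbb E_{P_Q}\big[e^{-\ell_Q}\mathbf 1\{\ell_Q>t\}\big]\le C_3e^{-t}/\sigma,\tag{9}$$
where $C_3$ does not depend on $C_2$.

Now let $\delta\subseteq Q$ be a full set. Under $P_\delta$, the at most $2r$ other entries of $Q$ contribute at least $-2r\cdot C\rho^2\ge-C_4$ to the mean of $\ell_Q$. So $\ell_Q$ has mean at least $\mu-C_4$ and standard deviation at least $\sigma$.

Take $C_2>C_4$, and take $\sigma_0$ large enough that $z\sigma\ge C_2$. By (3),
$$P_\delta(\ell_Q\le t)\le\Phi\Big(z-\frac{C_2-C_4}\sigma\Big)+\frac C\sigma\le\Phi(z)-\frac{(C_2-C_4)\Phi'(z)-C}{\sigma}.$$
Fix $C_2$ so large that
$$P_\delta(\ell_Q\le t)\le\frac1{1+\Delta}-\frac3\sigma.\tag{10}$$

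Take $T=\lfloor p_B\sigma e^t/C_3\rfloor$ disjoint blocks. By (9), the probability under $P$ that some block fires is at most $p_B$. For large $\sigma_0$, we also have $T\asymp\sigma e^{\mu+z\sigma}$ and $\zeta\le1/\sigma$.

**Label probabilities.** Read $w$ further entries of $x$ as the binary digits of an integer $U$. Choose $w=O(\log(\sigma|\mathcal C|))$ so that each value of $U$ has probability at most
$$(1-q_0)^w\le\eta:=\frac1{\sigma|\mathcal C|}.$$
The classifier outputs a fixed label $c_B\ne c_A$ if some block fires. Otherwise its output is determined by $U$, as follows.

Give $c_B$ the target probability $p_B$. Give each label other than $c_A$ and $c_B$, if there are any, the target $(1-p_A-p_B)/(|\mathcal C|-2)$, which is at most $p_B$. The targets sum to $1-p_A$.

For each label other than $c_A$ in turn, starting with $c_B$, assign the longest run of the next values of $U$ that keeps its total probability at most its target. Assign the remaining values to $c_A$. The values cannot run out, because the targets sum to less than one. So each of these labels falls short of its target by at most $\eta$. Thus (1) holds, and
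$$\Delta':=P(f=c_A)-P(f=c_B)\le\Delta+1/\sigma .$$

**The attacks.** Let $u_A$ and $u_B$ be the probabilities that $U$ lies in the runs of $c_A$ and $c_B$. Suppose that $U$ has its clean law and that no block fires with probability $y$. Then
$$1+\Pr(f=c_A)-\Pr(f=c_B)=y\,(1+u_A-u_B).$$
Under $P$ we have $y=(1-\zeta)^T$. If $\delta$ is a full set inside a block $Q$, then under $P_\delta$ we have $y=P_\delta(\ell_Q\le t)(1-\zeta)^{T-1}$. Dividing the two identities and using (10),
$$1+P_\delta(f=c_A)-P_\delta(f=c_B)\le\frac{\big(1+\Delta+\frac1\sigma\big)\big(\frac1{1+\Delta}-\frac3\sigma\big)}{1-\frac1\sigma}\le\frac{1-\frac2\sigma}{1-\frac1\sigma}<1 .$$
So every full set inside a block makes $c_B$ strictly more likely than $c_A$. An immunizing set must therefore contain at least $r+1$ entries of every block. By (2), its size is at least
$$T(r+1)\asymp\rho^{-2}\sigma e^{\mu+z\sigma}\asymp\frac k\sigma\,e^{\mu+z\sigma}.$$

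**Several predictions.** Form $\lfloor N/R\rfloor$ groups of $R$ predictions. Each group uses the classifier above on its own $T$ blocks, and all groups share $U$. Any remaining predictions are constantly $c_A$.

A full set inside any block defeats a whole group. Hence an immunizing set has size at least $\lfloor N/R\rfloor T(r+1)\asymp M^\star$.

The construction uses at most $\lfloor N/R\rfloor T(k+2r)+w$ entries. This is $O(\sigma^2M^\star+\log|\mathcal C|)$, and $\sigma^2=O(\log M^\star)$ by (2).

**Realization as a GNN.** Suppose all entries used are pairs incident to a node $v$. A GIN layer applies a perceptron to a multiple of a node's own feature plus the sum of its neighbors' features. Take that multiple to be $2$. With one-hot features, the input at $v$ contains its noisy adjacency row. So every $\ell_Q$, and also $U$, is an affine function of this input.

Give label $c$ the logit
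$$\mathbf 1\{U\text{ lies in the run of }c\}+\mathbf 1\{c=c_B\}\cdot\kappa\sum_Q\mathrm{ReLU}(\ell_Q-t).$$
Choose $\kappa$ so that $\kappa$ times any positive value of $\ell_Q-t$ exceeds $1$. The indicator of an integer interval is a linear combination of four ReLUs. Thus one hidden layer computes the classifier at $v$.

For a readout, note that the input coordinate indexed by $v$ equals $2$ at $v$ and is at most $1$ at every other node. Add a large multiple of this coordinate minus $2$ to every hidden preactivation. This switches off all other nodes, so a global sum returns the logits computed at $v$.

For several test nodes, compute the logits of all groups at $v$ and take the global sum. A node-wise perceptron then selects the appropriate group by the same switching device, applied to the test node's one-hot feature. ∎

### 7.6 Proof of Corollary 3

The worst-case size of a smallest immunizing set is nondecreasing in $k$. By Theorems 1 and 2, for large $k$ its logarithm is $G(k)+O(1)$, where
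$$G(k)=kD+z\sqrt{kV}+\tfrac12\ln k .$$
Let $k'$ be the three-term expression in the corollary. Then $\sqrt{k'}=\sqrt{(\ln M)/D}+O(1)$ and $\ln k'=\ln\ln M+O(1)$. Hence $G(k')=\ln M+O(1)$. Since $G'\ge D$, it follows that $K_M=k'+O(1)$. ∎

### 7.7 Proof of Theorem 4

**Upper bound.** The classifier thresholds some sum $\sum_ia_ix_i$. Let $J$ consist of the $M$ entries with largest $|a_i|$, and let $a$ be the smallest of these magnitudes. If $n\le M$ or $a=0$, no unprotected entry affects the classifier. Assume otherwise.

For independent variables $Y_i$, the Kolmogorov–Rogozin inequality [18] states that
$$\mathcal Q\Big(\sum_i Y_i\Big)\le C\Big(\sum_i\big(1-\mathcal Q(Y_i)\big)\Big)^{-1/2},$$
where $\mathcal Q$ is the largest probability of a closed interval of a given length. With length $a/2$, it shows that $\sum_{i\in J}a_ix_i$ lies in any such interval with probability at most $C/\sqrt M$.

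Let $\delta$ be admissible and disjoint from $J$. Couple $P$ and $P_\delta$ coordinatewise so that the samples differ in $Y\sim\mathrm{Binomial}(|\delta|,\rho)$ entries, all in $\delta$. Condition on both samples outside $J$. The two labels can differ only if $Y\ge1$ and $\sum_{i\in J}a_ix_i$ lies in a fixed interval of length at most $Ya$.

So the labels differ with probability at most $C\,\mathbb E[Y]/\sqrt M\le C\rho k/\sqrt M$. This is less than $\Delta/2$ for a suitable $M=O(\rho^2k^2)$, and then $J$ is immunizing.

**Lower bound.** With two labels, $p_A+p_B=1$ and $p_B<1/2$. Take $n'=\lfloor p_B\rho^2k^2\rfloor$ entries, and output $c_A$ exactly when their sum in $x$ is below $n'(1-\beta)+\rho k/2$.

The sum has variance at most $n'/4$ under every $P_\delta$. By Chebyshev's inequality, $c_A$ has probability at least $1-p_B$ without an attack. After any $k$ of these entries are flipped, it has probability at most $p_B$. An immunizing set therefore has more than $n'-k$ entries. By (2), this is $\Omega(\rho^2k^2)$ when $\sigma_0$ is large. ∎

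### 7.8 Proof of Theorem 5

Applying (5) to each $f_{u,c}$ gives $\mathbb E[Z\mid A]=\sum_{S\subseteq A}\nu(S)$. For $i\notin J$, the expectation of $\mathbf 1\{S\subseteq A\}(\mathbf 1\{i\in A\}-\theta)$ equals $\theta^{|S|}(1-\theta)$ if $i\in S$ and $S\cap J=\emptyset$. It is zero otherwise. Hence $\tilde I_i$ is an unbiased estimate of $I_i(J)$.

Each term in the average lies in $[1-2k,1]$. Conditionally on the earlier rounds, Hoeffding's inequality gives
$$\Pr\Big(|\tilde I_i-I_i(J)|>\frac1{3B}\Big)\le2e^{-d/(18k^2B^2)}\le\frac{\alpha}{n(3B+1)}.$$
There are at most $3B+1$ rounds. So with probability at least $1-\alpha$, all estimates are accurate to within $1/(3B)$.

On this event, every added pair has residual influence at least $1/(3B)$. By (8), at most $3B$ pairs are added, and the algorithm does not abort. When it stops, all residual influences are below $1/B$, so $J$ is immunizing by Lemma 1.

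The algorithm makes at most $2d(3B+1)$ evaluations. If $\sigma\ge\sigma_0$, Lemma 2 gives $B=O(M^\star)$, which yields the stated count. Finally, (2) gives $M^\star\ge ke^\mu/\sigma=\Omega(k)$. ∎
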